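# MIXTURE REPRESENTATION OF TIGHT MEASURES IN MOMENT SETS VIA COIN TOSSING

Claude

*Autonomous unpublished manuscript*

We give a short proof of the representation theorem of von Weizsäcker and Winkler on which Hoff (2003) bases estimation in convex models. On a separable metric space, a tight probability measure that lies in a weakly closed convex set, or in a set defined by countably many closed moment constraints, is a mixture of extreme points of that set. The proof needs one duality formula and one martingale driven by fair coin tosses. It uses neither Choquet's theorem nor measurable selection. Tightness is automatic on Borel subsets of complete separable metric spaces, and we show that the theorem is false without it. We also include a direct proof of the known description of the extreme measures with a given mean in $\mathbb R^K$.

**1. Introduction.** Constraints on means, quantiles and stochastic order all define convex sets of probability measures. Hoff (2003) estimates a measure $P$ in such a set $C$ by writing it as a mixture of extreme points,

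$$P(B)=T(Q)(B)=\int_{\operatorname{ex}C}\mu(B)\,dQ(\mu), \tag{1.1}$$

and then estimating the unconstrained measure $Q$. The central theorem is that (1.1) is possible for weakly closed convex sets and for moment sets, and that every such mixture lies in the closure of $C$ (Hoff's Corollaries 1 and 2 and Proposition 1). The existence of $Q$ is the hard part, and Hoff quotes it from von Weizsäcker and Winkler (1979). Štěpán (1984) also treats the weakly closed case. Recent work on moment sets, such as Henrion, Kružík and Weis (2026), simplifies the description of the extreme points but still quotes the representation.

The shortest earlier route to (1.1) that we know goes through Choquet's theorem for compact sets. The proof of that theorem by Hervé (1961) and Bonsall (1963) combines a strictly convex function, its upper envelope, the Hahn–Banach theorem and the Riesz representation theorem; see Phelps (2001). One must then place $C$ in a compact set and show that the mixing measure gives no mass to the points that were added. Moment sets take further work, since their constraint functions may be discontinuous and unbounded. A second route to noncompact representations is due to Edgar (1975), who pushes a martingale out to the extreme points by measurable selection and transfinite induction. Martingale proofs were developed further by Rosenthal (1989).

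Our proof keeps the martingale idea but works directly with the constraints. We split $P$ into two equally weighted members of $C$ that differ as much as possible on a test set. We keep one of the two at random and repeat, returning to each test set infinitely often. The martingale converges, so the size of the largest available split tends to zero. By duality this size is an infimum of countably many linear functionals, and hence its expectation cannot increase in the limit. The limit therefore cannot be split, which means that it is extreme.

Two other ingredients have precedents. The duality formula is a quantitative version, allowing inequalities, of the extremality criterion of Douglas (1964), and it takes the place of the upper envelope. Realizing a split as a Bayesian update is the splitting device of Aumann and Maschler (1995). Martingales of reweighted measures, and their interpretation as posteriors, are also familiar from stochastic localization [Chen and Eldan (2022), El Alaoui and Montanari (2022)].

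Section 2 states the representation theorem and its two preliminary propositions. It also describes the extreme points under a mean constraint (Hoff's Theorem 1) and explains the need for tightness. Section 3 compares the proof with the earlier routes. The proofs are collected in the Appendix.

**2. Mixture representations.** We use the following notation:

- $\mathcal X$ is a separable metric space with Borel $\sigma$-algebra $\mathcal B$, and $\mathcal A$ is a countable algebra generating $\mathcal B$;
- $\mathcal P$ denotes the Borel probability measures, with the weak topology;
- $\mu f=\int f\,d\mu$, and $u\mu$ is the signed measure with density $u$ relative to $\mu$;
- $\sigma_A$, for $A\subset\mathcal P$, is the $\sigma$-algebra on $A$ generated by the maps $\mu\mapsto\mu(B)$, $B\in\mathcal B$.

A measure in $\mathcal P$ is *tight* if it is carried by a countable union of compact sets. If $\mathcal X$ is a Borel subset of a complete separable metric space, every member of $\mathcal P$ is tight.

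THEOREM 1 [von Weizsäcker and Winkler (1979); Hoff (2003)]. *Suppose that $C\subset\mathcal P$ is of one of the following types:*

(a) *$C$ is convex and weakly closed;*

(b) *$C=\{\mu\in\mathcal P:\mu|f|<\infty\text{ and }\mu f\in I_f\text{ for all }f\in\mathcal F\}$, where $\mathcal F$ is a countable family of real measurable functions and each $I_f$ is a closed interval, possibly degenerate or unbounded.*

*Let $\mathcal Q$ be the set of probability measures on $\sigma_{\operatorname{ex}C}$. Then each tight $P\in C$ equals $T(Q)$ for some $Q\in\mathcal Q$, and $T(\mathcal Q)\subset\overline C$. In particular, $C\subset T(\mathcal Q)\subset\overline C$ whenever all members of $C$ are tight.*

Von Weizsäcker and Winkler work with tight measures. This hypothesis is omitted in Hoff's restatement, but Section 2.4 shows that it cannot be dropped.

2.1. *Reduction to inequalities.* For a finite or countable family $\mathcal F=\{f_1,f_2,\dots\}$ of real measurable functions, let

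$$C(\mathcal F)=\{\mu\in\mathcal P:\mu|f_i|<\infty\text{ and }\mu f_i\ge0\text{ for all }i\}.$$

It is enough to study sets of this form.

PROPOSITION 1. (i) *Every set of type* (a) *or* (b) *equals $C(\mathcal F)$ for some countable $\mathcal F$. For type* (a), *the members of $\mathcal F$ can be taken bounded and continuous.*

(ii) *If $A\subset\mathcal P$ and $Q$ is a probability measure on $\sigma_A$, then $\int_A\mu\,dQ(\mu)$ lies in the weakly closed convex hull of $A$.*

*Mean constraints.* For $\mathcal X\subset\mathbb R^K$, the set $C_\theta$ of measures with mean $\theta$ corresponds to the functions $\pm(x_j-\theta_j)$, $j=1,\dots,K$.

*Quantile constraints.* On the real line, the condition that $\theta$ be an $\alpha$-quantile corresponds to the two functions $1_{(-\infty,\theta]}-\alpha$ and $\alpha-1_{(-\infty,\theta)}$.

2.2. *The largest split.* Let $C=C(\mathcal F)$. A measure $\mu\in C$ is extreme exactly when no nonzero signed measure $\eta$ has both $\mu+\eta$ and $\mu-\eta$ in $C$. For $B\in\mathcal B$, define

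$$r_B(\mu)=\sup\{\eta(B):\mu\pm\eta\in C\}\in[0,1].$$

Since $\eta$ may be replaced by $-\eta$, and probability measures that agree on $\mathcal A$ are equal,

$$\operatorname{ex}C=\{\mu\in C:r_B(\mu)=0\text{ for all }B\in\mathcal A\}. \tag{2.1}$$

Let $H_B$ be the countable set of functions

$$h=\Bigl|1_B-c_0-\sum_{i\ge1}c_if_i\Bigr|+\sum_{i\ge1}|c_i|f_i,$$

where the coefficients are rational and only finitely many are nonzero. Each such $h$ is integrable under every member of $C$.

PROPOSITION 2. *For $\mu\in C=C(\mathcal F)$ and $B\in\mathcal B$,*

$$r_B(\mu)=\inf_{h\in H_B}\mu h. \tag{2.2}$$

*The supremum defining $r_B(\mu)$ is attained at $\eta=u\mu$ for some measurable $u:\mathcal X\to[-1,1]$.*

The set $H_B$ does not depend on $\mu$. Thus $r_B$ is $\sigma_C$-measurable, and (2.1) gives $\operatorname{ex}C\in\sigma_C$.

2.3. *Extreme points under a mean constraint.* For $C_\theta$, the components of the mixture have an explicit form. The following is Theorem 1 of Hoff (2003), and it requires no tightness assumption.

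THEOREM 2 [von Weizsäcker and Winkler (1980)]. *Let $\mathcal X\subset\mathbb R^K$ and $P\in C_\theta$. Then $P$ is extreme in $C_\theta$ exactly when its support consists of $k\le K+1$ points $s_1,\dots,s_k$ for which $s_1-\theta,\dots,s_k-\theta$ are affinely independent.*

The Appendix proves this in a few lines of linear algebra. We claim no novelty for that argument. It is the bounded-perturbation argument used by Bauch, Nendel and Sgarabottolo (2026), whose dual form goes back to Douglas (1964) and Karr (1983).

2.4. *Tightness.* On an arbitrary separable metric space, the sets in Theorem 1 need not have any extreme points.

PROPOSITION 3. *There is a set $\mathcal X\subset[-1,1]$ for which*

$$C=\{\mu\in\mathcal P:\mu(x^{2k+1})=0\text{ for }k=0,1,2,\dots\}$$

*is nonempty and $\operatorname{ex}C$ is empty.*

This $C$ is of both types (a) and (b), so Hoff's Corollaries 1 and 2 both fail if read without tightness. No application on a Borel subset of $\mathbb R^K$ is affected.

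**3. Discussion.** Theorem 1 contains Choquet's theorem. Indeed, let $D$ be a metrizable compact convex subset of a locally convex space, and let $a_1,a_2,\dots$ be uniformly dense among the continuous affine maps $D\to[0,1]$. Send $z\in D$ to the measure on $\{0,1,2,\dots\}$ with mass $2^{-i}a_i(z)$ at $i\ge1$ and the remaining mass at $0$. This is an affine homeomorphism onto a set of type (a), and (1.1) becomes Choquet's representation of $z$.

The proof given here should therefore be compared with a proof of Choquet's theorem together with the passage from compact sets to moment sets. It is about as long as the first of these steps alone, and the second step disappears. There are three reasons:

- The limit of the martingale is a conditional distribution. No mass can escape, so no compactification is needed.
- Martingale convergence applies to every integrable function. Discontinuous and unbounded constraints need no separate treatment.
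- Only finitely many measures occur at each stage, and (2.2) shows that the first limit is already extreme. This removes both the measurable selection and the transfinite iteration of Edgar's method.

We have kept to Hoff's setting of separable metric spaces, and do not treat the more general spaces of von Weizsäcker and Winkler. Nor do we revisit the later steps of Hoff's article, such as reparametrizing the mixing measure, which take the representation as given.

## APPENDIX: PROOFS

Besides elementary measure theory and separation of convex sets in $\mathbb R^m$, we use four textbook facts.

- (F1) The space $\mathcal P$ is separable and metrizable [Parthasarathy (1967), Theorem II.6.2].
- (F2) If $N$ is a seminorm on a real vector space and $g_0$ is a vector, some linear functional $\ell$ satisfies $|\ell|\le N$ and $\ell(g_0)=N(g_0)$ (Hahn–Banach). A linear functional of norm at most one on $L^1(\mu)$ has the form $g\mapsto\mu(ug)$ with $|u|\le1$.
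- (F3) A random element $X$ of $\mathcal X$ with tight law has a regular conditional distribution $M$ given any sub-$\sigma$-algebra $\mathcal G$. If $g(X)$ is nonnegative or integrable, then $Mg=E[g(X)\mid\mathcal G]$ a.s. [Kallenberg (2002), Theorems 6.3 and 6.4]. These theorems apply because a $\sigma$-compact subset of $\mathcal X$ is Borel in the completion of $\mathcal X$.
- (F4) If $Y$ is integrable and the increasing $\sigma$-algebras $\mathcal G_n$ generate $\mathcal G$, then $E[Y\mid\mathcal G_n]\to E[Y\mid\mathcal G]$ a.s. and in $L^1$ [Kallenberg (2002), Theorem 7.23].

PROOF OF PROPOSITION 1. (i) For type (b), replace each $f$ by the following functions: $|f|$; also $f-a$, if $I_f$ has a finite left endpoint $a$; and also $b-f$, if $I_f$ has a finite right endpoint $b$.

For type (a), let $\nu\in\mathcal P\setminus C$. Some basic weak neighborhood of $\nu$ misses $C$. Hence there are bounded continuous $g_1,\dots,g_m$ such that $(\nu g_1,\dots,\nu g_m)$ lies outside the closure of the convex set $\{(\mu g_1,\dots,\mu g_m):\mu\in C\}$. Separation in $\mathbb R^m$ gives a function $f=a_0+\sum a_jg_j$ with $\nu f<0\le\mu f$ for all $\mu\in C$. The open sets $\{\rho\in\mathcal P:\rho f<0\}$ obtained in this way have union $\mathcal P\setminus C$. By (F1), countably many of them have the same union. Let $\mathcal F$ consist of the corresponding functions.

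(ii) By (i), the closed convex hull of $A$ is $C(\mathcal F)$ for a family $\mathcal F$ of bounded functions. The integral of $f\in\mathcal F$ under the mixture is $\int_A\mu f\,dQ(\mu)\ge0$. □

PROOF OF PROPOSITION 2. Suppose $\mu\pm\eta\in C$. Then $\eta(\mathcal X)=0$, $|\eta|\le\mu$ and $|\eta f_i|\le\mu f_i$. So for each $h\in H_B$, with coefficients $c_i$,

$$\eta(B)=\eta\Bigl(1_B-c_0-\sum c_if_i\Bigr)+\sum c_i\,\eta f_i\le\mu h.$$

For the reverse inequality, define on $L^1(\mu)$

$$N(g)=\inf_c\Bigl\{\mu\Bigl|g-c_0-\sum c_if_i\Bigr|+\sum|c_i|\,\mu f_i\Bigr\},$$

where $c$ ranges over real sequences with finitely many nonzero terms. Because $\mu f_i\ge0$, the expression in braces is a seminorm in $(g,c)$, so $N$ is a seminorm. Rational coefficients give the same infimum, so $N(1_B)=\inf_{h\in H_B}\mu h$. Taking $c=0$, or a single coefficient equal to one, shows that

$$N(g)\le\mu|g|,\qquad N(1)=0,\qquad N(f_i)\le\mu f_i.$$

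By (F2), there is a measurable $u$ with $|u|\le1$ such that $|\mu(ug)|\le N(g)$ for all $g$ and $\mu(u1_B)=N(1_B)$. In particular $\mu u=0$ and $|\mu(uf_i)|\le\mu f_i$, and therefore $(1\pm u)\mu\in C$. Thus $\eta=u\mu$ is admissible and $\eta(B)=\inf_{h\in H_B}\mu h$. □

PROOF OF THEOREM 1. Proposition 1 gives $T(\mathcal Q)\subset\overline C$ and lets us write $C=C(\mathcal F)$. Fix a tight $P\in C$. Let $B_0,B_1,\dots$ be a sequence in $\mathcal A$ in which every member of $\mathcal A$ occurs infinitely often.

*Splitting.* We define $P_w\in C$ for every finite word $w$ in the signs $+$ and $-$, starting from $P_\varnothing=P$. If $w$ has length $n$, let $u_w$ be the function given by Proposition 2 for $P_w$ and $B_n$, and set $P_{w\pm}=(1\pm u_w)P_w$. Then

$$|P_{w\pm}(B_n)-P_w(B_n)|=r_{B_n}(P_w). \tag{A.1}$$

*Coin tossing.* Let $X,U_0,U_1,\dots$ be independent, with $X\sim P$ and each $U_n$ uniform on $[-1,1]$. Put $W_0=\varnothing$. Form $W_{n+1}$ by appending $+$ to $W_n$ if $U_n\le u_{W_n}(X)$, and $-$ otherwise. Given $X$ and $W_n=w$, the two signs have probabilities $(1\pm u_w(X))/2$. By induction, for each word $w$ of length $n$,

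$$\Pr(X\in B,\ W_n=w)=2^{-n}P_w(B),\qquad B\in\mathcal B.$$

So the signs are fair coin tosses, and $M_n=P_{W_n}$ is the conditional distribution of $X$ given the first $n$ of them. Let $M$ be the conditional distribution of $X$ given all the signs, which exists by (F3). By (F4), for every $P$-integrable $g$,

$$M_ng\to Mg\qquad\text{a.s. and in }L^1. \tag{A.2}$$

For each $i$ we have $E(M|f_i|)=P|f_i|<\infty$ and $Mf_i=\lim M_nf_i\ge0$ a.s. Hence $M\in C$ a.s.

*The limit is extreme.* Fix $B\in\mathcal A$. For a word $w$ of length $n$ and $h\in H_B$, formula (2.2) and the tower property give

$$E[r_B(M)\mid W_n=w]\le E[Mh\mid W_n=w]=P_wh.$$

Take the infimum over $h$, using (2.2) again, and average over $w$. Whenever $B_n=B$, this and (A.1) yield

$$E\,r_B(M)\le E\,r_B(M_n)=E|M_{n+1}(B)-M_n(B)|.$$

There are infinitely many such $n$, and the right side tends to zero by (A.2). So $r_B(M)=0$ a.s. Since $\mathcal A$ is countable, (2.1) shows that $M\in\operatorname{ex}C$ a.s.

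Discard the exceptional null event and let $Q$ be the law of $M$ on $\sigma_{\operatorname{ex}C}$. Then $T(Q)(B)=E\,M(B)=P(B)$ for all $B\in\mathcal B$. □

PROOF OF THEOREM 2. If $P\pm\eta\in C_\theta$, then $|\eta|\le P$, so $\eta=uP$ with $|u|\le1$. For any $u$ with $|u|\le 1$, both measures $(1\pm u)P$ lie in $C_\theta$ exactly when

$$Lu=\int u(x)\,(1,x-\theta)\,dP(x)\in\mathbb R^{K+1}$$

is zero. By scaling, $P$ is extreme if and only if $L$ is injective on $L^\infty(P)$.

Injectivity forces $\dim L^\infty(P)\le K+1$, so there cannot be $K+2$ disjoint balls of positive mass. The support of $P$, which has full mass by separability, then has at most $K+1$ points. Finally, for any finite support $\{s_1,\dots,s_k\}$ we have $Lu=\sum_j u(s_j)P\{s_j\}(1,s_j-\theta)$, with each $P\{s_j\}>0$. This map is injective exactly when the vectors $(1,s_j-\theta)$ are linearly independent, which is the stated affine independence. □

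PROOF OF PROPOSITION 3. Let $\lambda$ be the uniform distribution on $[-1,1]$ and $\mathfrak c$ the cardinality of the continuum. List the compact subsets of $[-1,1]$ with positive $\lambda$-measure as $D_\xi$, $\xi<\mathfrak c$. Each has $\mathfrak c$ points, so we can recursively choose $x_\xi\in D_\xi$ different from $0$ and from every $-x_\zeta$ with $\zeta<\xi$. Put $\mathcal X=\{x_\xi:\xi<\mathfrak c\}$. Then $x\in\mathcal X$ implies $-x\notin\mathcal X$.

By inner regularity, every Borel subset of $[-1,1]$ that misses $\mathcal X$ is $\lambda$-null. Hence $P(B\cap\mathcal X)=\lambda(B)$, for Borel $B\subset[-1,1]$, defines a Borel probability measure on $\mathcal X$. It has the same moments as $\lambda$, so $P\in C$.

Now let $\mu\in C$ and $u(x)=x^2-\mu(x^2)$. Then $|u|\le1$, $\mu u=0$ and $\mu(ux^{2k+1})=0$ for all $k$, so $(1\pm u)\mu\in C$. If $\mu$ were extreme, $x^2$ would be constant $\mu$-a.e. Since $x\mapsto x^2$ is injective on $\mathcal X$ and $0\notin\mathcal X$, the measure $\mu$ would be a point mass at a nonzero point. This contradicts $\mu(x)=0$. □
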